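# Minimally augmented bridge matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridge matching turns a paired dataset into a diffusion with the right marginals. It reproduces the pairing exactly only when the pairing is a Schrödinger bridge, and the known remedy is to give the whole initial point to the drift. We ask how much of this information is needed in high dimension. The answer is the deficit in the entropic Brunn–Minkowski inequality along the interpolation. No pairing can be preserved with fewer nats per coordinate than its deficit. Conversely, take any Gaussian-smoothed stationary ergodic model of paired data. Some pairings with its marginals and local statistics are preserved at this rate, up to $O(\sigma^4)$ at noise level $\sigma$, and with no augmentation if the inequality holds with a margin. In particular, the Schrödinger bridge need not be the only asymptotic fixed point when errors are measured per coordinate. For Gaussian marginals we find the exact condition under which it is.

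## 1 Introduction

Flow and bridge matching (Lipman et al., 2023; Peluchetti, 2023) learn a dynamics between two distributions from pairs $(x_0,x_1)$. In inverse problems a pair consists of a corrupted signal and its clean version (G.-H. Liu et al., 2023; Somnath et al., 2023). The sampler should then reproduce the joint law of the pair.

De Bortoli et al. (2023) proved, under regularity assumptions, that bridge matching does so if and only if this law is the static Schrödinger bridge. They also showed that every coupling is preserved once the drift is *augmented* with the initial point. The first statement concerns exact equality, and does not say which pairings are preserved up to a small error per pixel. The second does not say how much of the initial point is needed.

We show that both questions are governed by volume. Let $h_t$ be the entropy per coordinate of the interpolant at time $t$, and set
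$$\Delta=\sup_{t\in[0,1]}\Big\{\log\big((1-t)e^{h_0}+te^{h_1}\big)-h_t\Big\}.$$

1. A sampler that preserves a coupling must retain at least $\Delta$ nats per coordinate about the initial point. This holds for every coupling with finite variance and every noise level, with a dimension-free error term (Theorem 1).
2. The bound is sharp at small noise. Among pairings with the marginals and local statistics of a given smoothed ergodic model, the least sufficient rate is $\Delta+O(\sigma^4)$. If the expression in braces is negative with a margin, plain bridge matching suffices (Theorem 4).
3. For products of Gaussian marginals, nearly preserved couplings are near the Schrödinger bridge, uniformly in the dimension, if and only if that bridge satisfies $\|\mathrm{Cov}(X_0|X_1)\|_{\rm op}\|\mathrm{Cov}(X_1|X_0)\|_{\rm op}\le\sigma^4$ (Theorem 6).

Section 2 fixes the setting. Section 3 treats the rate of augmentation and Section 4 the Gaussian threshold. Sections 5–7 contain related work, examples and a discussion. The longer proofs are in the appendix.

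**Notation.** For a random vector $V$ in $\mathbb R^d$ we write $\|V\|=(\mathbb E|V|^2/d)^{1/2}$. For laws on $\mathbb R^d$ or $\mathbb R^d\times\mathbb R^d$, $\mathsf W=W_2/\sqrt d$ is the normalized Wasserstein distance. We write $\mathrm H$ for Shannon or differential entropy, the latter being $-\infty$ when there is no density, and $\mathrm I$ for mutual information. The letters $\xi,\xi',\xi''$ denote independent standard Gaussian noises. All couplings have finite second moments.

## 2 Background

**Bridge matching.** Fix $\sigma>0$ and a coupling $\Pi$ on $\mathbb R^d\times\mathbb R^d$. Its *interpolant* is
$$X_t=(1-t)X_0+tX_1+\sigma\beta_t,\qquad (X_0,X_1)\sim\Pi,$$
where $\beta$ is an independent standard Brownian bridge. Bridge matching learns the diffusion
$$\mathrm dY_t=b_t(Y_t)\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad b_t(x)=\frac{\mathbb E[X_1|X_t=x]-x}{1-t}.\tag{1}$$
This equation has a solution, unique in law, with the same one-time marginals as $X$ (Appendix A). We write $\mathsf M(\Pi)$ for the law of $(Y_0,Y_1)$.

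**Augmentation by a label.** A *label* is a variable $Z=\varphi(X_0)$ with finitely many values. The augmented drift $b_t(x,z)$ is obtained by also conditioning on $Z=z$ in (1), and the sampler is run with $z=\varphi(Y_0)$. Given $Z=z$, this is bridge matching for the conditional law $\Pi^z$ of $(X_0,X_1)$. We use two measures of error:
$$\mathrm{err}(\Pi,\varphi)^2=\sum_z\mathbb P(Z=z)\,\mathsf W\big(\Pi^z,\mathsf M(\Pi^z)\big)^2,$$
$$\mathrm{cerr}(\Pi,\varphi)^2=\int\mathsf W\big(\mathrm{Law}(X_1|X_0=x),\mathrm{Law}(Y_1|Y_0=x)\big)^2\,\Pi_0(\mathrm dx).$$
The second is the error of posterior sampling, and $\mathrm{err}\le\mathrm{cerr}$. For a constant label, $\mathrm{err}=\mathsf W(\Pi,\mathsf M(\Pi))$.

**Schrödinger bridges.** The static Schrödinger bridge between two laws is the coupling that minimizes $\mathbb E|X_1-X_0|^2/(2\sigma^2)+\mathrm I(X_0;X_1)$. Its interpolant is Markov and solves (1) (Léonard, 2014). Between nondegenerate Gaussians it is Gaussian. A nondegenerate Gaussian coupling is a Schrödinger bridge exactly when the off-diagonal block of its precision matrix is $-\sigma^{-2}\mathrm{Id}$ (Janati et al., 2020).

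## 3 The rate of augmentation

**A volume obstruction.** For a coupling $\Pi$, put
$$h_t=\mathrm H(X_t)/d,\qquad\delta_t=\log\big((1-t)e^{h_0}+te^{h_1}\big)-h_t,\qquad L^2=1+\|X_0\|^2+\|X_1\|^2.$$
The inequality $\delta_t\le0$ is the entropic Brunn–Minkowski inequality. It holds for optimal transport couplings but not in general.

**Theorem 1.** *There is a constant $C$, depending only on $\sigma$, with the following property. For every $d$, $\Pi$, $\varphi$ and $t\in(0,1)$ such that $\mathrm{err}(\Pi,\varphi)\le t(1-t)/2$,*
$$\frac{\mathrm H(Z)}d\ \ge\ \delta_t-\frac{CL^2}{t(1-t)}\,\mathrm{err}(\Pi,\varphi)^{1/2}.$$

The proof, in Appendix B, combines two facts. The first is that a nearly preserved coupling has a nearly Markov interpolant.

**Proposition 2.** *Let $w=\mathsf W(\Pi,\mathsf M(\Pi))$, $0<s\le1/4$, $u=1-s$ and $t\in(s,u)$. With $C$ depending only on $\sigma$,*
$$\mathrm I(X_s;X_u|X_t)\le Cd\,\big(L^2\sqrt s+w^2s^{-3/2}\big).$$

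The second is that a nearly Markov interpolant cannot lose much volume.

**Proposition 3.** *Let $0<s<t<u<1$ and $\theta=(t-s)/(u-s)$. Then*
$$h_t+\mathrm I(X_s;X_u|X_t)/d\ \ge\ \log\big((1-\theta)e^{h_s}+\theta e^{h_u}\big).$$

*Proof.* We have $X_t=(1-\theta)X_s+\theta X_u+\sqrt v\,\xi$, with $v>0$ and $\xi$ independent of $(X_s,X_u)$. Write $\mathsf N(\cdot)=e^{2\mathrm H(\cdot)/d}/(2\pi e)$ and $q=e^{-2\mathrm I(X_s;X_u)/d}$. The chain rule gives
$$\mathrm H(X_t)+\mathrm I(X_s;X_u|X_t)=\mathrm H(X_t|X_s)+\mathrm H(X_t|X_u)-\mathrm H(X_t|X_s,X_u)+\mathrm I(X_s;X_u).$$
Moreover $\mathsf N(X_u|X_s)=q\mathsf N(X_u)$ and $\mathsf N(X_s|X_u)=q\mathsf N(X_s)$. The conditional entropy power inequality therefore yields
$$\mathsf N(X_t)\,e^{2\mathrm I(X_s;X_u|X_t)/d}\ge\frac{\big(\theta^2q\mathsf N(X_u)+v\big)\big(v+(1-\theta)^2q\mathsf N(X_s)\big)}{qv}.$$
By Cauchy–Schwarz, the right side is at least $\big(\theta\sqrt{\mathsf N(X_u)}+(1-\theta)\sqrt{\mathsf N(X_s)}\big)^2$. ∎

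**Sharpness.** We now consider signals with $n$ sites and $m$ channels, so that $d=nm$, and let $n\to\infty$.

**A1.** *The model $\pi$ is the law of a sequence in $\mathbb R^m\times\mathbb R^m$ indexed by $\mathbb Z$. This sequence is the sum of a stationary ergodic sequence with finite variance and an independent i.i.d. $\mathrm N(0,\tau^2\mathrm{Id})$ sequence, for some $\tau>0$.*

Let $\Pi^n$ be the law of $n$ consecutive sites. We write $h^\sigma_t$ and $\delta^\sigma_t$ for the limits of $h_t$ and $\delta_t$ along $\Pi^n$, which exist by subadditivity, and put $\Delta_\sigma=\sup_t\delta_t^\sigma\ge0$. These quantities are also defined for $\sigma=0$. At $t=0,1$ we omit the superscript.

A sequence of couplings $\tilde\Pi^n$ *imitates* $\pi$ if two conditions hold:

- $\tilde\Pi^n$ has exactly the same two marginals as $\Pi^n$.
- For every $k$, the law under $\tilde\Pi^n$ of $k$ consecutive sites at a uniformly random position converges weakly to $\Pi^k$.

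Let $r_\sigma(\pi)$ be the infimum of the $r\ge0$ for which some imitation $\tilde\Pi^n$ and some labels $\varphi_n$ with at most $e^{rd}$ values satisfy $\mathrm{err}(\tilde\Pi^n,\varphi_n)\to0$. Our main result identifies this rate.

**Theorem 4.** *Assume* **A1** *and let $\omega=(\sigma e^{|h_1-h_0|}/\tau)^4$.*

*(a) We have*
$$\Delta_\sigma\le r_\sigma(\pi)\le\Delta_\sigma+\omega/8,\qquad\lim_{\sigma\to0}r_\sigma(\pi)=\Delta_0.$$
*The same holds if $r_\sigma$ is defined with $\mathrm{cerr}$ in place of $\mathrm{err}$.*

*(b) If $\delta^\sigma_t<-\omega t(1-t)/2$ for all $t\in(0,1)$, then some imitation of $\pi$ satisfies $\mathsf W(\tilde\Pi^n,\mathsf M(\tilde\Pi^n))\to0$. The hypothesis holds for all small $\sigma$ if $\delta_t^0\le-c\,t(1-t)$ on $[0,1]$ for some $c>0$.*

To build the imitations, we draw exponentially many pairs at random and surround each with a small Gaussian Schrödinger bridge. This gives a family of tubes in space-time. We take just enough tubes to fill the two marginals, and label them at random. If the interpolant has enough volume, tubes with the same label are essentially disjoint at intermediate times, and the sampler stays in one of them. The next proposition, proved in Appendix C, makes this precise.

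**Proposition 5.** *Let $\gamma$ be a nondegenerate centered Gaussian Schrödinger bridge on $\mathbb R^m\times\mathbb R^m$. Let $\pi$ be the law of $U+G$, where $U$ is stationary ergodic with finite variance and $G$ is an independent i.i.d. sequence with law $\gamma$. Let $G_t$ be the interpolant of $\gamma^{\otimes n}$, and put $i_t=h^\sigma_t-\mathrm H(G_t)/d$. Suppose that $r\ge0$ satisfies*
$$r+i_t>\max(i_0,i_1)\qquad\text{for all }t\in(0,1).\tag{2}$$
*Then there are an imitation $\tilde\Pi^n$ of $\pi$ and labels with at most $e^{rd}$ values such that $\mathrm{err}\to0$. If (2) also holds at $t=0$, we can have $\mathrm{cerr}\to0$. If $r=0$, we can have $\mathsf W(\tilde\Pi^n,\mathsf M^k(\tilde\Pi^n))\to0$ for every $k$.*

*Proof of Theorem 4.* **Upper bound.** Choose $\ell_0,\ell_1>0$ with $\ell_1/\ell_0=e^{h_1-h_0}$ and $\max(\ell_0,\ell_1)^2=\tau^2/2$. Let $\gamma$ be the Schrödinger bridge between $\mathrm N(0,\ell_0^2\mathrm{Id})$ and $\mathrm N(0,\ell_1^2\mathrm{Id})$. Its cross-covariance is $c\,\mathrm{Id}$, where $c>0$ and $c^2+\sigma^2c=\ell_0^2\ell_1^2$. Its covariance is at most $(\ell_0^2+\ell_1^2)\mathrm{Id}\preceq\tau^2\mathrm{Id}$. We can therefore split $G$ off the white noise in **A1**, and $\pi$ has the form required in Proposition 5.

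With $\ell_t=(1-t)\ell_0+t\ell_1$, each coordinate of $G_t$ has variance
$$v_t=\ell_t^2+t(1-t)\Big(\sqrt{4\ell_0^2\ell_1^2+\sigma^4}-2\ell_0\ell_1\Big)\le\ell_t^2+\frac{t(1-t)\sigma^4}{4\ell_0\ell_1}\le\ell_t^2\big(1+\omega t(1-t)\big).$$
Our choice of $\ell_1/\ell_0$ gives $i_0=i_1$ and $h_0+\log(\ell_t/\ell_0)=\log((1-t)e^{h_0}+te^{h_1})$. Hence
$$i_0-i_t=\delta_t^\sigma+\tfrac12\log(v_t/\ell_t^2)\le\delta_t^\sigma+\omega t(1-t)/2.$$
Proposition 5 now gives the upper bound in (a), for both errors, and the first claim of (b).

**Lower bound.** Let $\tilde X$ be the interpolant of an imitation, and fix $t\in(0,1)$ and $k$. Cut the sites into blocks of length $k$ and average over the $k$ offsets. Subadditivity and concavity of entropy give
$$\mathrm H(\tilde X_t)\le\frac{n-k+1}k\,\mathrm H(\rho_{n,k})+O(k),$$
where $\rho_{n,k}$ is the law of a uniformly placed window of $\tilde X_t$ of length $k$. The window laws of the endpoint pair converge weakly and have fixed marginals, so they converge in $W_2$. By Lemma 7 below, $\mathrm H(\rho_{n,k})$ converges to the entropy of the interpolant of $\Pi^k$. Letting $n\to\infty$ and then $k\to\infty$ gives $\limsup_n\mathrm H(\tilde X_t)/d\le h_t^\sigma$. The endpoint entropies are those of $\Pi^n$. Theorem 1 thus gives $r_\sigma\ge\delta_t^\sigma$.

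**Small noise.** At $\sigma=0$ the interpolant already contains an independent white noise of variance at least $\tau^2/2$. Adding a further noise $N$ raises the entropy by the mutual information between $N$ and the sum. By data processing,
$$0\le h_t^\sigma-h_t^0\le\tfrac12\log\big(1+2\sigma^2t(1-t)/\tau^2\big).$$
Hence $\Delta_\sigma\to\Delta_0$ and $\delta_t^\sigma\le\delta_t^0$. Since $\omega\to0$, the remaining claims follow. ∎

## 4 Fixed points in high dimension

Flow matching fixes every straight coupling (X. Liu et al., 2023). De Bortoli et al. (2023) observed that any positive noise leaves a single fixed point. Theorem 4(b) shows that this uniqueness need not be uniform in the dimension. For Gaussian marginals we can say exactly when it is, at every noise level.

Let $\mu,\nu$ be nondegenerate centered Gaussians on $\mathbb R^m$, let $\pi^\star$ be their Schrödinger bridge, and put
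$$\kappa=\sigma^{-4}\,\|\mathrm{Cov}_{\pi^\star}(X_0|X_1)\|_{\rm op}\,\|\mathrm{Cov}_{\pi^\star}(X_1|X_0)\|_{\rm op}.$$
The Schrödinger bridge between $\mu^{\otimes n}$ and $\nu^{\otimes n}$ is $\Pi^\star=(\pi^\star)^{\otimes n}$.

**Theorem 6.** *(a) If $\kappa\le1$, there is $C=C(\mu,\nu,\sigma)$ such that, for every $n$ and every coupling $\Pi$ of $\mu^{\otimes n}$ and $\nu^{\otimes n}$,*
$$\mathsf W(\Pi,\Pi^\star)\le C\,\mathsf W(\Pi,\mathsf M(\Pi))^{1/8}.$$

*(b) If $\kappa>1$, there are couplings $\tilde\Pi^n$ of $\mu^{\otimes n}$ and $\nu^{\otimes n}$ such that*
$$\liminf_n\mathsf W(\tilde\Pi^n,\Pi^\star)>0,\qquad\lim_n\mathsf W(\tilde\Pi^n,\mathsf M^k(\tilde\Pi^n))=0\quad\text{for every }k.$$
*Moreover, $\mathsf M$ does not contract $\mathrm{KL}(\cdot|\Pi^\star)$ on these couplings of marginals by any factor smaller than one that is independent of $n$.*

The proof is in Appendix D. The couplings in (a) are arbitrary, and need not be Gaussian or of product form.

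The matrix $\sigma^{-2}\mathrm{Cov}_{\pi^\star}(X_1|X_0)$ is the regression matrix of $X_1$ on $X_0$. As $\sigma\to0$ it converges to the optimal transport matrix $T$, so $\kappa\to\|T\|_{\rm op}\|T^{-1}\|_{\rm op}$. Case (b) therefore occurs at small noise whenever the two covariances are not proportional.

## 5 Related work

**Bridge matching and augmentation.** The closest work is De Bortoli et al. (2023); see also Zhou et al. (2023). Proposition 2 is a dimension-free version of their fixed-point argument, which rests on the entropy inequality for Markovian projections of Shi et al. (2023). Latent labels have been used to separate crossing trajectories (Zhu and Lin, 2024; Guo and Schwing, 2025) and to lift bridges between Gaussian mixtures (Ganguly et al., 2026). Zhang (2026) measures the loss caused by Markovian projection through a conditional variance. Han (2026) expresses a time-discretized version of this loss through conditional mutual informations. We know of no earlier formula for the necessary size of the label.

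**Iterative Markovian fitting.** Iterating $\mathsf M$ is the algorithm of Shi et al. (2023) and Peluchetti (2023). Gentiloni Silveri et al. (2025) prove exponential convergence for strongly or weakly log-concave marginals when the horizon is large. For a Brownian reference this means large noise. Theorem 6 shows that a dimension-free contraction requires a restriction of this kind, even between Gaussians.

**Entropy inequalities.** The entropic Brunn–Minkowski inequality is known along optimal transport (Erbar et al., 2015) and along Schrödinger bridges (Ripani, 2019). Aras and Courtade (2022) prove a version for the best coupling under a mutual information constraint. Proposition 3 applies to every coupling. Its use of the conditional entropy power inequality is in the spirit of Ozarow (1980).

**Random coding.** Our construction combines soft covering (Wyner, 1975; Cuff, 2013) with binning (Wyner and Ziv, 1976). The current state plays the role of side information. Biroli et al. (2024) used a similar volume count to locate the time at which a diffusion model collapses onto a training point.

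## 6 Examples

**Correlated standard Gaussians.** Take i.i.d. pairs of standard Gaussians with correlation $\alpha\in[0,1)$, as in the toy model of De Bortoli et al. (2023). Each coordinate of $X_t$ has variance $1+t(1-t)(\sigma^2+2\alpha-2)$. Theorem 4 gives
$$\lim_{\sigma\to0}r_\sigma=\tfrac12\log\frac2{1+\alpha}.$$
The rate grows with the entropy of the model, up to half a bit per coordinate at independence. The Schrödinger bridge has correlation $\alpha^\star=(\sqrt{\sigma^4+4}-\sigma^2)/2$. Thus $\kappa=(\alpha^\star)^2<1$, and Theorem 6(a) applies at every noise level.

**Anisotropic Gaussians.** Let $\chi>1$, $\mu=\mathrm N(0,\mathrm{diag}(\chi,1/\chi))$ and $\nu=\mathrm N(0,\mathrm{diag}(1/\chi,\chi))$. The Schrödinger bridge has cross-covariance $\alpha^\star\mathrm{Id}$, and $\kappa=(\chi\alpha^\star)^2$. It is the only asymptotic fixed point if and only if
$$\sigma^2\ge\chi-1/\chi.$$

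Now take the Gaussian coupling with cross-covariance $\alpha\,\mathrm{Id}$, where $0\le\alpha<1$, and put $\Lambda=\chi+1/\chi$. Computing the determinant of the covariance of $X_t$ gives
$$e^{-4\delta_t^0}=1+2(\alpha\Lambda-2)\,t(1-t)\big(t^2+(1-t)^2\big)+(\Lambda^2+4\alpha^2-8)\,t^2(1-t)^2.$$
If $\alpha>2/\Lambda$, both coefficients are positive. At every sufficiently small noise level, some pairings with correlation $\alpha$ are then asymptotically preserved without augmentation. If $\alpha<2/\Lambda$, a positive rate is needed at small noise. For large $\chi$, bridge matching thus has asymptotic fixed points with correlation close to $0$, although the Schrödinger bridge has correlation close to $1$.

## 7 Discussion

The Brunn–Minkowski deficit is a lower bound on the augmentation needed by any pairing. At small noise it is the best bound that can be deduced from the marginals and the local statistics.

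The upper bounds concern the most favorable pairings with these statistics. They do not assert that $\Pi^n$ itself is preserved, and our constructions have exponential size. Without a label we prove preservation of the joint law only; the statement about posteriors uses a positive rate. We have not determined the exact value of $r_\sigma$ at fixed noise, or the analogue of $\kappa$ for non-Gaussian marginals.

## References

- E. Aras, T. Courtade. Entropy inequalities and Gaussian comparisons. arXiv:2206.14182, 2022.
- A. Barron. The strong ergodic theorem for densities. *Ann. Probab.*, 1985.
- G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Commun.*, 2024.
- G. Brunick, S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.*, 2013.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
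- V. De Bortoli, G.-H. Liu, T. Chen, E. Theodorou, W. Nie. Augmented bridge matching. arXiv:2311.06978, 2023.
- M. Erbar, K. Kuwada, K.-T. Sturm. On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces. *Invent. Math.*, 2015.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.
- S. Ganguly, G. Rapakoulias, P. Tsiotras. Lifted Schrödinger bridges for Gaussian mixture endpoints. arXiv:2605.24795, 2026.
- M. Gentiloni Silveri, G. Conforti, A. Durmus. Exponential convergence guarantees for iterative Markovian fitting. arXiv:2510.20871, 2025.
- P. Guo, A. Schwing. Variational rectified flow matching. *ICML*, 2025.
- Z. Han. Displacement moments and path-terminal separation in Brownian interpolant sampling. arXiv:2610.37413, 2026.
- H. Janati, B. Muzellec, G. Peyré, M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*, 2020.
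- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Stat.*, 2013.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
- Y. Lipman et al. Flow matching for generative modeling. *ICLR*, 2023.
- G.-H. Liu et al. I²SB: image-to-image Schrödinger bridge. *ICML*, 2023.
- X. Liu, C. Gong, Q. Liu. Flow straight and fast. *ICLR*, 2023.
- L. Ozarow. On a source-coding problem with two channels and three receivers. *Bell Syst. Tech. J.*, 1980.
- S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*, 2023.
- Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
- L. Ripani. Convexity and regularity properties for entropic interpolations. *J. Funct. Anal.*, 2019.
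- Y. Shi, V. De Bortoli, A. Campbell, A. Doucet. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.
- V. R. Somnath et al. Aligned diffusion Schrödinger bridges. *UAI*, 2023.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
- T. Zhang. Bridge graphical models. arXiv:2608.19144, 2026.
- L. Zhou, A. Lou, S. Khanna, S. Ermon. Denoising diffusion bridge models. arXiv:2309.16948, 2023.
- Q. Zhu, W. Lin. Switched flow matching. *ICML*, 2024.

## Organization of the appendix

Appendix A collects standard tools. Appendix B proves Proposition 2 and Theorem 1. Appendix C proves Proposition 5, and Appendix D proves Theorem 6.

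## A Basics on entropy and Markovian projections

We use the following known results.

**(F1) Conditional entropy power inequality.** If $\xi$ is independent of $(V,V')$, then $\mathsf N(V+\sqrt v\,\xi\,|V')\ge\mathsf N(V|V')+v$.

**(F2) Talagrand (1996).** For a Gaussian law $\rho^\star$ with covariance $S$ and any law $\rho$, we have $W_2(\rho,\rho^\star)^2\le2\|S\|_{\rm op}\mathrm{KL}(\rho|\rho^\star)$.

**(F3) Entropy and energy** (Föllmer, 1985; Lehec, 2013). Consider a process with a fixed starting point, adapted drift $v$ and noise $\sigma B$. Its relative entropy with respect to the driftless process is at most $(2\sigma^2)^{-1}\int\mathbb E|v_t|^2\mathrm dt$. For a mixture of Brownian bridges with finite relative entropy, equality holds when $v$ is the drift in its own filtration.

**(F4) Barron (1985).** Let $(V^i)$ be stationary ergodic, with finite entropy rate $h$ and densities $p_n$ on $n$ sites. Then $-n^{-1}\log p_n(V^1,\dots,V^n)\to h$ almost surely.

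**(F5) Soft covering** (Cuff, 2013, Section VII). Let $V$ have conditional density $g(\cdot|U)$ and marginal density $p$, and let $u^1,\dots,u^K$ be independent copies of $U$. For every $\lambda>0$,
$$\mathbb E\,\mathrm{TV}\Big(K^{-1}\sum_jg(\cdot|u^j),\,p\Big)\le\mathbb P\big(g(V|U)>\lambda p(V)\big)+\tfrac12\sqrt{\lambda/K}.$$

The next lemma is a variant of a result of Polyanskiy and Wu (2016).

**Lemma 7.** *Let $V,V'$ be square-integrable vectors in $\mathbb R^D$ whose laws are at $W_2$ distance $a$. Then*
$$|\mathrm H(V+\sqrt v\,\xi)-\mathrm H(V'+\sqrt v\,\xi)|\le a\sqrt{D/v}+a^2/(2v).$$

*Proof.* The density $p$ of $V+\sqrt v\,\xi$ satisfies $-\nabla^2\log p\preceq\mathrm{Id}/v$ and has Fisher information at most $D/v$. Couple $V$ and $V'$ optimally, and use $\mathrm H(V'+\sqrt v\,\xi)\le-\mathbb E\log p(V'+\sqrt v\,\xi)$. Expand to second order around $V+\sqrt v\,\xi$ and apply Cauchy–Schwarz to the linear term. Then exchange $V$ and $V'$. ∎

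**The Markovian projection.** In the filtration enlarged by $X_1$, the process $X$ has drift $(X_1-X_t)/(1-t)$ and noise level $\sigma$. This drift has norm at most $\|X_1-X_0\|+\sigma(1-t)^{-1/2}$, so it is integrable. By Brunick and Shreve (2013, Corollary 3.7), (1) has a weak solution with the marginals of $X$. The drift $b$ is locally Lipschitz in $x$ on $(0,1)\times\mathbb R^d$. Pathwise uniqueness therefore holds from each positive time, so this solution is Markov and its law is unique.

With $C=C(\sigma)$, Jensen's inequality gives $\|b_t(Y_t)\|\le CL(1-t)^{-1/2}$. Hence
$$\|X_t-X_s\|+\|Y_t-Y_s\|\le CL\sqrt{t-s},\qquad0\le s\le t\le1.\tag{3}$$
Averaging over $z$ gives the same bounds when there is a label.

Apply Lemma 7 to compare $X_s$ with $X_0+\sigma\beta_s$, whose entropy is at least $\mathrm H(X_0)$, and argue likewise at the other end. This gives
$$h_s\ge h_0-CL^2\sqrt s,\qquad h_{1-s}\ge h_1-CL^2\sqrt s,\qquad0<s\le1/2.\tag{4}$$

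## B Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* For $V\in\{X,Y\}$ and $0<a<a'<1$, put
$$\begin{aligned}\mathcal E_V(a,a')&=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V_{a'}|V_a)\,\big|\,\mathrm N(V_a,\sigma^2(a'-a)\mathrm{Id})\big)\\&=\mathrm I(V_a;V_{a'})-\mathrm H(V_{a'})+\frac{\mathbb E|V_{a'}-V_a|^2}{2\sigma^2(a'-a)}+\frac d2\log\big(2\pi\sigma^2(a'-a)\big).\end{aligned}$$
Given $X_a$, the process $X$ on $[a,a']$ is a mixture of Brownian bridges. Its mean relative entropy is $\mathcal E_X(a,a')<\infty$. Its drift at time $r$ is $\mathbb E[X_1-X_r|X_a,X_r]/(1-r)$, whose conditional mean given $X_r$ is $b_r(X_r)$. By (F3), Jensen's inequality and data processing,
$$\mathcal E_Y(a,a')\le\frac1{2\sigma^2}\int_a^{a'}\mathbb E|b_r(X_r)|^2\,\mathrm dr\le\mathcal E_X(a,a').$$
Splitting the integral over $[s,u]$ at $t$, we obtain
$$\mathcal E_Y(s,u)\le\mathcal E_X(s,t)+\mathcal E_X(t,u)=\mathcal E_X(s,u)-\mathrm I(X_s;X_u|X_t).$$
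The equality is the chain rule, because $X_t$ given $(X_s,X_u)$ has the Brownian bridge law. Since $X$ and $Y$ have the same marginals,
$$\mathrm I(X_s;X_u|X_t)\le\mathrm I(X_s;X_u)-\mathrm I(Y_s;Y_u)+\frac{\mathbb E|X_u-X_s|^2-\mathbb E|Y_u-Y_s|^2}{2\sigma^2(u-s)}.\tag{5}$$
By (3) and the definition of $w$, the last term is at most $Cd(L^2\sqrt s+Lw)$.

Let $v=\sigma^2s(1-2s)$. Comparing covariances shows that $(X_s,X_u)$ has the law of $(V_0+\sqrt v\,\xi,V_1+\sqrt v\,\xi')$, where
$$V_0=(1-s)X_0+sX_1+\sigma s\xi'',\qquad V_1=sX_0+(1-s)X_1+\sigma s\xi''.$$
The laws of $(V_0,V_1)$ and $(Y_0,Y_1)$ are at $\mathsf W$ distance at most $w+CLs$. Apply Lemma 7 to the three entropies that make up the mutual information:
$$\mathrm I(X_s;X_u)\le\mathrm I(Y_0+\sqrt v\,\xi;Y_1+\sqrt v\,\xi')+Cd\Big(\frac{w+Ls}{\sqrt s}+\frac{(w+Ls)^2}s\Big).$$
Since $Y$ is Markov, the mutual information on the right is at most $\mathrm I(Y_s;Y_u)$. Insert this into (5). It remains to use $L\ge1$ and $Lw/\sqrt s\le L^2\sqrt s+w^2s^{-3/2}$. ∎

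*Proof of Theorem 1.* Let $0<s\le t(1-t)/2$, $u=1-s$ and $\theta=(t-s)/(u-s)$. Apply Propositions 2 and 3 to each $\Pi^z$ and average over $z$. The conditional values of $L^2$ and $w^2$ average to $L^2$ and $\mathrm{err}^2$. The function $(a,a')\mapsto\log((1-\theta)e^a+\theta e^{a'})$ is convex. Therefore
$$\mathrm H(X_t|Z)/d\ge\log\big((1-\theta)e^{\mathrm H(X_s|Z)/d}+\theta e^{\mathrm H(X_u|Z)/d}\big)-C\big(L^2\sqrt s+\mathrm{err}^2s^{-3/2}\big).$$
The left side is at most $h_t$. Conditioning on $Z$ lowers an entropy by at most $\mathrm H(Z)$. Together with (4), this gives
$$h_t+\mathrm H(Z)/d\ge\log\big((1-\theta)e^{h_0}+\theta e^{h_1}\big)-C\big(L^2\sqrt s+\mathrm{err}^2s^{-3/2}\big).$$
Both $\theta/t$ and $(1-\theta)/(1-t)$ are at least $1-s/(t(1-t))\ge1/2$. Replacing $\theta$ by $t$ thus costs at most $2s/(t(1-t))$. Take $s=\mathrm{err}$, or let $s\to0$ if $\mathrm{err}=0$. ∎

## C Proof of Proposition 5

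Throughout this appendix, limits are taken as $n\to\infty$ and constants do not depend on $n$.

Let $\Gamma_t$ be the covariance of $G_t$, and put $|x|_t=|\Gamma_t^{-1/2}x|$. Write $\mathbb E[G_1|G_t]=R_tG_t$. The matrices $\Gamma_t^{\pm1/2}$ and $R_t$ consist of identical $m\times m$ blocks that are smooth on $[0,1]$, and $R_1=\mathrm{Id}$. Hence $F_t=(R_t-\mathrm{Id})/(1-t)$ is bounded. Since $\gamma$ is a Schrödinger bridge, $G$ solves $\mathrm dG_t=F_tG_t\,\mathrm dt+\sigma\,\mathrm dB_t$.

A *tube system* consists, for each $n$, of:

- finitely many centers $u^j=(u^j_0,u^j_1)$ with $|u^j|\le C\sqrt d$;
- a label $z^j$ for each center;
- a random index $J$ independent of $G$.

Put $u_t^j=(1-t)u_0^j+tu_1^j$, $\bar X_t=u_t^J+G_t$ and $Z=z^J$. Given $J=j$, the process $\bar X$ is a diffusion with drift
$$b_t^j(x)=u_1^j-u_0^j+F_t(x-u_t^j).$$
Let $\mathsf T$ be $(0,1)$ or $[0,1)$. The system is *separated on* $\mathsf T$ if, for every compact interval $I\subset\mathsf T$, there is $\eta\in(0,1)$ such that for all $t\in I$,
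$$\mathbb P\big(\exists j\ne J:\ z^j=Z,\ |\bar X_t-u_t^j|_t\le(1+\eta)\sqrt d\big)\to0.\tag{6}$$

### C.1 The sampler stays in its tube

**Lemma 8.** *Consider a tube system separated on $(0,1)$. Let $(X_0,X_1)\sim\tilde\Pi^n$ be coupled with it so that $\|X_i-\bar X_i\|\to0$ for $i=0,1$ and $Z=\varphi_n(X_0)$. Then $\mathrm{err}(\tilde\Pi^n,\varphi_n)\to0$.*

*If the system is separated on $[0,1)$, and $X_0$ is conditionally independent of $G_1$ given $(J,G_0)$, then also $\mathrm{cerr}(\tilde\Pi^n,\varphi_n)\to0$.*

*Proof.* Build $X$ and $G$ with the same Brownian bridge, independent of $J$ and of all endpoints. Then $\|X_t-\bar X_t\|\to0$, and $|X_t|^2/d$ is uniformly integrable. Let $Y$ be the augmented sampler. We also write $Z$ for its label, so that $(Y_t,Z)$ has the law of $(X_t,Z)$.

Fix $s\in(0,1/2)$ and $I=[t_0,1-s]$. We take $t_0=s$ for the first claim and $t_0=0$ for the second. Let $\eta$ be as in (6). For $t\in I$, define a decoder by setting $j_t(x,z)=j$ if

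- $z^j=z$ and $|x-u_t^j|_t\le(1+\eta/3)\sqrt d$, and
- every other $j'$ with label $z$ has $|x-u_t^{j'}|_t>(1+2\eta/3)\sqrt d$.

If there is no such $j$, set $j_t(x,z)=\partial$, and put $b^\partial=0$. Since $|G_t|_t/\sqrt d\to1$ in probability, (6) gives
$$\mathbb P\big(j_t(X_t,Z)=J\big)\to1,\qquad t\in I.\tag{7}$$

**Step 1: the drift is that of the decoded tube.** Fix $t\in I$ with $t>0$, and let $\tilde G_t=X_t-u_t^J$. Given $J$ and all endpoints, $\tilde G_t$ and $G_t$ are Gaussian with covariance $\sigma^2t(1-t)\mathrm{Id}$. Their means differ by $X_t-\bar X_t$. By data processing,
$$\mathrm{KL}\big(\mathrm{Law}(J,G_1,\tilde G_t)\,\big|\,\mathrm{Law}(J,G_1,G_t)\big)=o(d).$$
Under the second law, $G_1$ given $(J,G_t)$ is Gaussian with mean $R_tG_t$ and bounded covariance. The chain rule and (F2) give $\|\mathbb E[G_1|J,\tilde G_t]-R_t\tilde G_t\|\to0$. Since $\|X_1-\bar X_1\|\to0$, it follows that
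$$\Big\|\frac{\mathbb E[X_1|J,X_t]-X_t}{1-t}-b_t^J(X_t)\Big\|\to0.$$
The decoded drift $b_t^{j_t(x,z)}(x)$ is bounded by $C\sqrt d$. By (7) and uniform integrability, we may replace $b_t^J(X_t)$ by the decoded drift in the last display. Now condition on $(X_t,Z)$ and use the equality of marginals:
$$\big\|b_t(Y_t,Z)-b_t^{j_t(Y_t,Z)}(Y_t)\big\|\to0.\tag{8}$$

**Step 2: the decoded tube does not change.** Fix $t\in I$ and $p\in(0,1)$. Divide $[t_0,t]$ into $N$ equal steps with endpoints $t_0,\dots,t_N$. With probability at least $1-p-o(1)$, the following three events hold:

- $\int_I|b_r(Y_r,Z)|^2\mathrm dr\le C_sd/p$, by Markov's inequality;
- each of the $N$ Brownian increments has length at most $2\sqrt{d/N}$;
- $j_{t_k}(Y_{t_k},Z)\ne\partial$ for every $k$, by (7) and the equality of marginals.

On these events, $|Y_{t_{k+1}}-Y_{t_k}|\le C_s\sqrt{d/(pN)}$ for every $k$. Let $j$ be the index decoded at time $t_{k+1}$. Since $|u^j|\le C\sqrt d$ and $\Gamma_t^{-1/2}$ is Lipschitz in $t$,
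$$|Y_{t_k}-u_{t_k}^j|_{t_k}\le\big(1+\eta/3+C_s(pN)^{-1/2}\big)\sqrt d.$$
Choose $N$, independently of $n$, so that this is at most $(1+2\eta/3)\sqrt d$. Then $j$ is also the index decoded at time $t_k$. As $p$ is arbitrary,
$$\mathbb P\big(j_t(Y_t,Z)=j_{t_0}(Y_{t_0},Z)\big)\to1.\tag{9}$$

**Step 3: synchronous coupling.** Using extra randomness, draw $(J',\bar Y_{[0,t_0]})$ from the conditional law of $(J,\bar X_{[0,t_0]})$ given $(X_{t_0},Z)$, evaluated at $(Y_{t_0},Z)$. After time $t_0$, let $\bar Y$ follow the drift $b^{J'}$ with the Brownian motion that drives $Y$. Then $(J',\bar Y)$ has the law of $(J,\bar X)$. Moreover $z^{J'}=Z$ and $\|Y_{t_0}-\bar Y_{t_0}\|\to0$.

By (7) and (9), $j_t(Y_t,Z)=J'$ with probability tending to one. Together with (8) and uniform integrability, this gives $\|b_t(Y_t,Z)-b_t^{J'}(Y_t)\|\to0$ for each $t\in I$ with $t>0$. These norms are bounded uniformly on $I$, and the drifts $b^j$ are uniformly Lipschitz. Dominated convergence and Grönwall's lemma give $\|Y_{1-s}-\bar Y_{1-s}\|\to0$. By (3),
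$$\limsup_n\big(\|Y_0-\bar Y_0\|+\|Y_1-\bar Y_1\|\big)\le C\sqrt s,$$
with $C$ independent of $s$. The couplings of $X$ with $\bar X$ and of $Y$ with $\bar Y$ both preserve the label. Hence $\limsup_n\mathrm{err}\le C\sqrt s$, and we let $s\to0$.

For the second claim we have $t_0=0$, so $(Y_0,J',\bar Y_0)$ has the law of $(X_0,J,\bar X_0)$. By the assumed conditional independence, $(Y_0,\bar Y_1)$ has the law of $(X_0,\bar X_1)$. Thus $\mathrm{cerr}\le\|X_1-\bar X_1\|+\|Y_1-\bar Y_1\|$, and we conclude in the same way. ∎

### C.2 Construction of the tubes

Let $i_*=\max(i_0,i_1)$. Let $\mathsf T=[0,1)$ if (2) holds at $t=0$, and $\mathsf T=(0,1)$ otherwise. On $n$ sites, put $U_t=(1-t)U_0+tU_1$, and let $p_t$ and $g_t$ be the densities of $U_t+G_t$ and $G_t$.

The product of an ergodic sequence with an independent i.i.d. sequence is ergodic, so (F4) applies to $U_t+G_t$. Since $\Gamma_t$ is bounded below, Lemma 7 shows that $t\mapsto i_t$ is continuous.

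By (F4) and the law of large numbers, $d^{-1}\log(g_t(G_t)/p_t(U_t+G_t))\to i_t$ in probability. Choose $\epsilon_n\to0$ so slowly that $d\epsilon_n\to\infty$ and that, for $t=0,1$, this variable exceeds $i_*+\epsilon_n/2$ with vanishing probability.

Draw $K=\lceil e^{d(i_*+\epsilon_n)}\rceil$ independent centers with the law of $(U_0,U_1)$. Give them independent uniform labels in a set of size $\lfloor e^{rd}\rfloor$, and take $J$ uniform. We first average over these draws, so that $(\bar X_0,\bar X_1)\sim\Pi^n$.

**Covering.** Apply (F5) with $\lambda=e^{d(i_*+\epsilon_n/2)}$. For $t=0,1$, the expected total variation distance between $p_t$ and the law of $\bar X_t$ given the centers tends to zero.

**Separation.** Let $I\subset\mathsf T$ be a compact interval, and choose $\eta\in(0,1)$ with $3\eta<\min_I(r+i_t-i_*)$. Since $p_t(x)=\mathbb E\,g_t(x-U_t)$, Markov's inequality gives
$$\mathbb P\big(|x-U_t|_t\le(1+\eta)\sqrt d\big)\le p_t(x)\,e^{\mathrm H(G_t)+2\eta d}.$$
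By (F4), $p_t(\bar X_t)\le e^{-d(h_t^\sigma-\eta)}$ with probability tending to one. The other centers and labels are independent of $(\bar X_t,Z)$. For $t\in I$, the probability in (6) is therefore at most
$$o(1)+K\lfloor e^{rd}\rfloor^{-1}e^{-d(i_t-3\eta)}=o(1).$$

**Local statistics and size.** Let $f$ be a bounded Lipschitz function of $k$ sites. By the ergodic theorem, its average over the windows of $(\bar X_0,\bar X_1)$ converges in $L^1$ to $\int f\,\mathrm d\Pi^k$. The same theorem gives $\mathbb P(|u^J|>C\sqrt d)\to0$ for a large constant $C$.

**Fixing the centers.** Restrict to rational times, intervals with rational endpoints, and a countable convergence-determining family of functions $f$. We then have countably many nonnegative functions $Q_n^l$ of the centers and labels, with $\mathbb EQ_n^l\to0$ for each $l$. Choose realizations for which $\sum_l2^{-l}\min(1,Q_n^l)\to0$. All the convergences above hold for these fixed realizations.

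Delete the centers with $|u^j|>C\sqrt d$. This changes the law of $J$ by $o(1)$ in total variation, and leaves a tube system. With probability tending to one, $|G_t-G_{t'}|\le C\sqrt{d|t-t'|}$. Comparing with a nearby rational time extends (6) to all $t\in I$, with $\eta/2$ in place of $\eta$. The system is thus separated on $\mathsf T$.

**Exact marginals.** Draw $X_0'\sim p_0$ from $\bar X_0$ and $X_1\sim p_1$ from $\bar X_1$ by maximal couplings, with independent randomness. They differ from $\bar X_0$ and $\bar X_1$ with vanishing probability. The squared lengths of all four vectors, divided by $d$, are uniformly integrable. Hence $\|X_0'-\bar X_0\|\to0$ and $\|X_1-\bar X_1\|\to0$.

**The label as a function of the initial point.** Partition $\mathbb R^d$ into cubes $Q$ of diameter one. Split each cube into Borel sets $Q_z$ of $p_0$-measure $\mathbb P(X_0'\in Q,Z=z)$, and set $\varphi_n=z$ on $Q_z$. When $X_0'\in Q$ and $Z=z$, draw $X_0$ from $p_0$ conditioned on $Q_z$. Then $X_0\sim p_0$, $|X_0-X_0'|\le1$ and $Z=\varphi_n(X_0)$. Also, $X_0$ is conditionally independent of $G_1$ given $(J,G_0)$.

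**Conclusion.** Let $\tilde\Pi^n$ be the law of $(X_0,X_1)$. It has the marginals of $\Pi^n$. It imitates $\pi$ because $\|X_i-\bar X_i\|\to0$ and the test functions are Lipschitz. Lemma 8 gives the claims about $\mathrm{err}$ and $\mathrm{cerr}$.

If $r=0$, the label is constant. Lemma 8 then applies to every sequence of couplings at vanishing $\mathsf W$ distance from $\mathrm{Law}(\bar X_0,\bar X_1)$. By induction it applies to $\mathsf M^k(\tilde\Pi^n)$ for every $k$, which proves the last claim. ∎

## D The Gaussian case

### D.1 Proof of Theorem 6(a)

Constants depend only on $\mu$, $\nu$ and $\sigma$. Let $w=\mathsf W(\Pi,\mathsf M(\Pi))$. Since $\mathsf W(\Pi,\Pi^\star)\le C$, we may assume $w\le1/4$. It suffices to prove $\mathsf W(\Pi,\Pi^\star)\le Cs^{1/8}$ for every $s>0$ with $w\le s\le1/4$. Put $u=1-s$ and $t=1/2$.

Let $X$ and $X^\star$ be the interpolants of $\Pi$ and $\Pi^\star$. Write
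$$D_{a,a'}=\mathrm{KL}\big(\mathrm{Law}(X_a,X_{a'})\,\big|\,\mathrm{Law}(X^\star_a,X^\star_{a'})\big)/d,$$
and define $D_a$ likewise. The two processes have the same bridges, and $X^\star$ is Markov. The chain rule therefore gives
$$D_{s,u}=D_{s,t}+D_{t,u}-D_t+\mathrm I(X_s;X_u|X_t)/d.\tag{10}$$
The covariance of $(X_s^\star,X_u^\star)$ is uniformly nondegenerate and within $O(s)$ of that of $\Pi^\star$ in operator norm. We have
$$D_s+D_u\le C\sqrt s,\qquad D_{s,u}\le C\log(1/s),\qquad\mathrm I(X_s;X_u|X_t)\le Cd\sqrt s.\tag{11}$$
The first bound follows from (3) and (4). The second follows from $\mathrm H(X_s,X_u)\ge\mathrm H(\sigma\beta_s,\sigma\beta_u)$. The third is Proposition 2.

**Contraction of conditional entropies.** Put $S=\mathrm{Cov}(X_u^\star|X_s^\star)$ and $v=\sigma^2(1-2s)$. Let $\eta=\|S\|_{\rm op}/(\|S\|_{\rm op}+v)$, and define $\eta'$ in the same way from $\mathrm{Cov}(X_s^\star|X_u^\star)$. Both lie in a fixed compact subset of $(0,1)$. For $x,y>0$,
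$$\frac x{x+v}+\frac y{y+v}-1=\frac{xy-v^2}{(x+v)(y+v)}.$$
The assumption $\kappa\le1$ thus gives $\eta+\eta'-1\le Cs$.

Write $\mathbb E[X_u^\star|X_s^\star]=RX_s^\star$, and set
$$V=S^{-1/2}(X_u-RX_s),\qquad g=\big(\mathrm H(X_u^\star|X_s^\star)-\mathrm H(X_u|X_s)\big)/d.$$
Then $\mathsf N(V|X_s)=e^{-2g}$ and $D_{s,u}-D_s=\frac12(\|V\|^2-1)+g$.

We have $2X_t=X_s+X_u+\sqrt v\,\xi$ and $vS^{-1}\succeq\frac{1-\eta}\eta\mathrm{Id}$. Given $X_s$, the vector $X_t$ can therefore be generated from $\sqrt\eta\,V+\sqrt{1-\eta}\,\xi'$ by adding further noise and applying an affine map. The same channel generates $X_t^\star$ from a standard Gaussian. Data processing and (F1) give
$$\begin{aligned}D_{s,t}-D_s&\le\tfrac\eta2(\|V\|^2-1)-\tfrac12\log(\eta e^{-2g}+1-\eta)\\&=\eta(D_{s,u}-D_s)-\psi(g),\end{aligned}$$
where $\psi(g)=\eta g+\frac12\log(\eta e^{-2g}+1-\eta)$. This function is convex, with $\psi(0)=\psi'(0)=0$ and $\psi''\ge1/C$ on $[-1,1]$. Hence $\psi(g)\ge\min(g^2,|g|)/C$.

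By symmetry, $D_{t,u}-D_u\le\eta'(D_{s,u}-D_u)$. Inserting both bounds into (10) and using (11),
$$D_t+\psi(g)\le(\eta+\eta'-1)D_{s,u}+C\sqrt s\le C\sqrt s.$$
In particular $D_t\le C\sqrt s$ and $|g|\le Cs^{1/4}$.

**Conclusion.** Let $\zeta=(\mathbb E\langle X_0,X_1\rangle-\mathbb E\langle X_0^\star,X_1^\star\rangle)/d$. The endpoint marginals agree, so $\zeta=2(\|X_t\|^2-\|X_t^\star\|^2)$. By (F2), $|\zeta|\le C\sqrt{D_t}\le Cs^{1/4}$.

Let $p^\star$ be the density of $(X_s^\star,X_u^\star)$. Then
$$D_{s,u}=g+\frac{\mathrm H(X_s^\star)-\mathrm H(X_s)}d+\frac{\mathbb E\log p^\star(X_s^\star,X_u^\star)-\mathbb E\log p^\star(X_s,X_u)}d.$$
The second term is at most $C\sqrt s$ by (4). In the third term, replacing $(s,u)$ by $(0,1)$ costs $O(\sqrt s)$ by (3). After this replacement the term equals $-\zeta/\sigma^2$, because the log-density of $\Pi^\star$ is $\langle x_0,x_1\rangle/\sigma^2$ plus functions of one variable. Thus $D_{s,u}\le Cs^{1/4}$. By (F2) and (3), $\mathsf W(\Pi,\Pi^\star)\le Cs^{1/8}$. ∎

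### D.2 Proof of Theorem 6(b)

We first work on one site, with $(X_0,X_1)\sim\pi^\star$. The precision matrix is
$$\sigma^{-2}\begin{pmatrix}A_0&-\mathrm{Id}\\-\mathrm{Id}&A_1\end{pmatrix}.$$
Let $a_i$ be the smallest eigenvalue of $A_i$, with unit eigenvector $e_i$. Then $\kappa=1/(a_0a_1)$. Choose $\lambda>0$ with $1+\lambda<\kappa$, and consider the two scalar observations
$$O=\big(\sigma^{-1}\sqrt{\lambda a_0}\,\langle e_0,X_0\rangle+\xi,\ \ \sigma^{-1}\sqrt{\lambda a_1}\,\langle e_1,X_1\rangle+\xi'\big).$$
Write $(X_0,X_1)=U+G$ with $U=\mathbb E[(X_0,X_1)|O]$. The residual $G$ is independent of $O$. Conditioning on $O$ changes only the diagonal blocks of the precision matrix, so the law $\gamma$ of $G$ is a Schrödinger bridge. In the notation of Proposition 5,
$$m\,i_t=\mathrm I(O;X_t)=\mathrm I(O;X_0,X_1)-\mathrm I(O;X_0,X_1|X_t).$$

By the Markov property, $X_0$ and $X_1$ are independent given $X_t$, and
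$$\mathrm{Cov}(X_1|X_t)=\mathrm{Cov}(X_1|X_0,X_t)=\sigma^2\Big(A_1+\frac t{1-t}\mathrm{Id}\Big)^{-1}.$$
The symmetric formula holds for $X_0$. Hence $\mathrm I(O;X_0,X_1|X_t)=\frac12\log\big((1+\lambda f_0)(1+\lambda f_1)\big)$, where
$$f_0=\frac{a_0t}{a_0t+1-t},\qquad f_1=\frac{a_1(1-t)}{a_1(1-t)+t}.$$
A direct computation gives
$$1+\lambda-(1+\lambda f_0)(1+\lambda f_1)=\frac{\lambda\,t(1-t)\,\big(1-(1+\lambda)/\kappa\big)}{(a_0t+1-t)(a_1(1-t)+t)}.$$
Therefore $i_0=i_1$, and $i_t-i_0\ge c\,t(1-t)$ for some $c>0$.

Neither $U_0$ nor $U_1$ is constant. The cross-covariances of the Gaussian couplings of their laws thus form a convex set with more than one point. We can therefore change the cross-covariance of $U$ by an arbitrarily small matrix $E\ne0$, keeping its marginals. This changes the covariance of $U_t+G_t$ by $t(1-t)(E+E^\top)$. For small $E$, we still have $i_t>i_0=i_1$ on $(0,1)$.

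The new law $\pi'$ of $U+G$ is a coupling of $\mu$ and $\nu$ different from $\pi^\star$. Apply Proposition 5 with $r=0$ to the i.i.d. model with law $\pi'$. It gives couplings $\tilde\Pi^n$ with $\mathsf W(\tilde\Pi^n,\mathsf M^k(\tilde\Pi^n))\to0$ for every $k$. Looking at a uniformly random site shows that
$$\liminf_n\mathsf W(\tilde\Pi^n,\Pi^\star)\ge W_2(\pi',\pi^\star)/\sqrt m>0.$$

It remains to rule out a contraction. For any coupling $\Pi$ of $\mu^{\otimes n}$ and $\nu^{\otimes n}$, inequality (5) with $s=1/4$ gives $\mathrm I(Y_0;Y_1)\le\mathrm I(Y_{1/4};Y_{3/4})\le Cd$. Hence $\mathrm{KL}(\mathsf M(\Pi)|\Pi^\star)\le Cd$. Suppose that $\mathrm{KL}(\mathsf M(\Pi)|\Pi^\star)\le\vartheta\,\mathrm{KL}(\Pi|\Pi^\star)$ for all such $\Pi$ and all $n$, with $\vartheta<1$. Then (F2) would give $\mathsf W(\mathsf M^k(\tilde\Pi^n),\Pi^\star)^2\le C\vartheta^{k-1}$ for all $n$ and $k$. For large $k$ this contradicts the two limits just proved. ∎
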